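# Exact Feature Selection for Treatment Effect Estimation with $O(k)$ Samples per Cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating treatment effects from observational data requires adjusting for covariates, and it is enough to adjust for the set $S$ of $k$ covariates, out of $p$, that drive the outcome. For linear outcomes in $q$ treatment cohorts, Greenewald, Katz-Rogozhnikov and Shanmugam (2021) recover $S$ without incoherence assumptions. They need $n\gtrsim\max\{R^2,k\}\,q\log p$ samples per cohort, where $R$ bounds the coefficients, and squared row norms of order $q\log p/n$. We give a polynomial-time method that, under the same distributional assumptions, needs only $n\gtrsim k\log p$ and squared row norms of order $(\log p+\sqrt{q\log p})/n$. Our main theorem goes further and allows the cohorts to share the cost of the search. For anti-concentrated covariates, such as Gaussians, it holds down to $n\asymp k$. The covariances and noise variances may be unknown and cohort-specific, and the coefficients may be arbitrarily large. General subgaussian covariates are covered down to $n\asymp k+\log q$ at the price of one logarithm. Lower bounds show that the order $k$ and the level of our signal condition cannot be reduced.

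## 1 Introduction

Suppose that we wish to estimate the effect of a treatment $T\in\{1,\dots,q\}$ on a scalar outcome $Y$ from observational data. We observe covariates $X\in\mathbb R^p$ that are sufficient for adjustment, but only an unknown set $S$ of $k$ of them enters the outcome model. Adjusting for $S$ alone introduces no bias and is far cheaper when $k\ll p$. For linear outcomes, $S$ is the set of nonzero rows of a matrix $\theta^*\in\mathbb R^{p\times q}$ with one column per treatment cohort.

Greenewald et al. (2021, Theorem 1) recover $S$ by least squares with a nonconvex penalty on the rows. With $n$ samples per cohort, $p>q$ and $R>2\sum_i\|\theta^*_{i:}\|$, they require

$$n\gtrsim\max\{R^2,k\}\,q\log p,\qquad \theta_{\min}^2:=\min_{i\in S}\|\theta^*_{i:}\|^2\gtrsim\frac{q\log p}{n}.\tag{1}$$

Under (1), each cohort needs more data as cohorts are added. Since all cohorts carry information about the same set $S$, one would hope for the opposite. The obstacle is that once $n\ll k\log(p/k)$, restricted eigenvalue conditions fail in every cohort, and any one cohort can be fitted well by a wrong set of covariates.

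**Contributions:** Let $\sigma$ be the noise level and $\delta$ the failure probability, and put

$$L=\log(p/\delta),\qquad \nu^2=\sigma^2\big(1+\sqrt{q/L}\big).$$

For cohort sizes $n_1,\dots,n_q$, define

$$J(\theta^*)=\min_{i\in S}\ \sum_{j=1}^q n_j\min\Big\{\frac{(\theta^*_{ij})^2}{\nu^2},\frac1k\Big\}.\tag{2}$$

For anti-concentrated covariates, we recover $S$ exactly in polynomial time whenever $\min_jn_j\gtrsim k$ and $J(\theta^*)\gtrsim L$ (Theorem 1). The same theorem covers all subgaussian designs. Two consequences, for $\sigma\asymp1$, $p>q$ and $\delta=1/p$, are shown below.

| Setting | Requirement (1) | Theorem 1 |
|---|---|---|
| Arbitrary rows: $n$ | $\max\{R^2,k\}\,q\log p$ | $k\log p$ |
| Arbitrary rows: $n\theta_{\min}^2$ | $q\log p$ | $\log p+\sqrt{q\log p}$ |
| All entries of the rows in $S$ of order one, Gaussian covariates: $n$ | $k^2q^2\log p$ | $k+(k\log p)/q$ |

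Theorem 2 gives the lower bounds. The estimator alternates greedy additions with a joint deletion computed by submodular minimization. Some change of estimator is needed, because the earlier program cannot return the oracle estimator at this signal level (Remark 3).

**Prior Work:** The result (1) extends the single-regression theory of Loh and Wainwright (2017). Lounici et al. (2011) select rows with $\theta_{\min}^2\gtrsim(q+\log p)/n$ under a coherence condition. Jalali and Sanghavi (2012) analyze a forward-backward method under a restricted eigenvalue condition in each task. Behdin et al. (2022) use an integer program and allow some small tasks, provided that others have order $k\log p$ samples. Liu et al. (2025) give signal conditions for the different goal of recovering both the groups and their individual entries.

The closest results below $k\log p$ samples per task are the following two.

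- Wang, Liang and Xing (2013) show that the group lasso can divide the sample size by $q$. They assume Gaussian designs, an irrepresentability (incoherence) condition and $\theta_{\min}^2\gg k\log k/n$. We need none of these.
- Ramesh, Murthy and Tyagi (2019) allow even $n<k$, for designs with independent entries and random coefficients of comparable variances. We treat correlated designs and arbitrary fixed coefficients, for which $n<k$ is impossible.

The signal scale $\log p+\sqrt{q\log p}$ is known from the Gaussian sequence model, where there is no design (Kolar et al., 2011; Butucea et al., 2021). To our knowledge, no earlier polynomial-time guarantee gives exact recovery at $n\asymp k$ for correlated designs without incoherence.

Several ingredients are borrowed. Alternating additions and deletions follows Zhang (2011) and Needell and Tropp (2009). The spectral bound on forward gains is in the spirit of Das and Kempe (2011). Logarithms of residual variances are familiar from profile likelihood, and Lemma 2 uses the standard small-ball and net argument for least singular values (Litvak et al., 2005). The new parts are the submodular deletion rule and an analysis that pools cohorts before taking any union bound over covariate sets.

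**Notation:** $\theta_{i:}$ and $\theta_{:j}$ are a row and a column of $\theta$, and $\theta_{Aj}$ is column $j$ restricted to $A$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $^+$ denotes the pseudoinverse. For a design $X_j$ and $U\subseteq[p]$, $X_{jU}$ consists of the columns in $U$, $P_{jU}$ projects onto their span, and $\Gamma_{jU}=X_{jU}^\top X_{jU}/n_j$. Throughout, $p\ge2$, $k\ge1$, $0<\delta\le1/2$ and $n=\min_jn_j$. Positive constants $c,C$ depend only on the design parameter $\kappa$ below and may change from line to line.

## 2 Treatment Effects and the Outcome Model

We assume that $X$ is admissible for adjustment. Then so is $S$ (Pearl, 2009, Chapter 11; Greenewald et al., 2021, Lemma 1).

**Assumption 1 (Linearity).** The cohorts are independent, and $y_j=X_j\theta^*_{:j}+\epsilon_j\in\mathbb R^{n_j}$. The rows of $X_j$ are i.i.d. The entries of $\epsilon_j$ are i.i.d., centered and independent of $X_j$. Both laws may depend on $j$.

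**Assumption 2 (Subgaussianity).** There are $\kappa\ge1$ and $\sigma>0$ such that, for every design row $x$, noise entry $\epsilon$ and unit vector $v$,

$$\mathbb E e^{\langle x,v\rangle^2/\kappa^2}\le2,\qquad \mathbb E\langle x,v\rangle^2\ge\kappa^{-2},\qquad \mathbb Ee^{\epsilon^2/\sigma^2}\le2.$$

These are the distributional assumptions behind (1). The next one is optional.

**Assumption 3 (Anti-concentration).** For every design row $x$, unit vector $v$ and $t>0$, we have $\mathbb P(|\langle x,v\rangle|\le t)\le\kappa t$.

Well-conditioned Gaussian covariates satisfy Assumptions 2 and 3. Both assumptions survive conditioning on $T=j$, with a larger $\kappa$, if $\mathbb P(T=j\mid X)/\mathbb P(T=j)$ is bounded.

The individual treatment effect (ITE) of $j$ against $j'$ at $x$ is $x^\top(\theta^*_{:j}-\theta^*_{:j'})$. Taking $x=\mathbb EX$ gives the average treatment effect (ATE).

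## 3 Oracle ATE/ITE

Let $\hat\theta^{\mathcal O}$ be the least squares fit on $S$ in each cohort, with zero rows outside $S$.

By Vershynin (2010, Theorem 5.39), an $N\times m$ matrix with independent isotropic subgaussian rows has least singular value at least $\sqrt N-C\sqrt m-t$ with probability at least $1-2e^{-ct^2}$. Applying this to the whitened rows gives

$$\mathbb P\big(\lambda_{\min}(\Gamma_{jV})<1/(4\kappa^2)\big)\le e^{-cn_j}\qquad\text{if }n_j\ge C|V|,\ V\neq\emptyset.\tag{3}$$

**Lemma 1 (Oracle error).** Let $\mathcal X\subset\mathbb R^p$ be finite and $n\ge C(k+\log(q/\delta))$. With probability at least $1-\delta/2$, for all $j$ and all $x\in\mathcal X$,

$$|x^\top(\hat\theta^{\mathcal O}_{:j}-\theta^*_{:j})|\le C\sigma\|x_S\|\sqrt{\log(q|\mathcal X|/\delta)/n_j}.$$

*Proof.* By (3), $\lambda_{\min}(\Gamma_{jS})\ge1/(4\kappa^2)$ for all $j$ with probability at least $1-\delta/4$. Given such designs, the error $x_S^\top X_{jS}^+\epsilon_j$ is subgaussian with parameter $C\sigma\|x_S\|/\sqrt{n_j}$. A union bound finishes the proof. ∎

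## 4 Jointly Sparse Variable Selection with Small Cohorts

Fix a scale $\tau>0$ and put $\tilde y_j=y_j/\sqrt\tau$. Define

$$s_j(U)=\frac{\|(I-P_{jU})\tilde y_j\|^2}{n_j-|U|},\qquad \phi(t)=\begin{cases}t,&0\le t\le1,\\1+\log t,&t>1.\end{cases}$$

With $F_j(U)=n_j\phi(s_j(U))$ and $F=\sum_jF_j$, our objective is

$$G(U)=F(U)+\lambda|U|,\qquad |U|\le K.\tag{4}$$

On the linear part of $\phi$, the divisor $n_j-|U|$ makes the unknown noise variances cancel in expectation when two sets are compared. The logarithmic part keeps a few cohorts with large residuals from dominating.

In a cohort that is overfitted by chance, every selected covariate can look indispensable. We therefore delete covariates jointly. Let $z_j=X_{jU}^+\tilde y_j$, $\omega_{ji}=(\Gamma_{jU}^+)_{ii}$ and $\ell_j=1+2\|\tilde y_j\|^2/n_j$. The cost of deleting $D\subseteq U$ is measured by $H(U,D)=\sum_jh_j(U,D)$, where

$$h_j(U,D)=n_j\Big[\phi\big(s_j(U)+\min\{\|z_{jD}\|^2,\ell_j\}\big)-\phi\big(s_j(U)\big)\Big]-\sum_{i\in D}\min\{1,s_j(U)\,\omega_{ji}\}.\tag{5}$$

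The first term is a concave function of $\sum_{i\in D}z_{ji}^2$ and the second is additive in $D$. Hence $H(U,\cdot)$ is submodular.

**Definition 1 (Sweep).** Given $U_0$ with $|U_0|\le K$, the set $\Psi(U_0)$ is computed as follows. Ties are broken arbitrarily.

1. Starting from $U=U_0$, repeatedly add the covariate with the largest gain $F(U)-F(U\cup\{i\})$. Stop when no gain exceeds $2\lambda$, or after $K$ additions.
2. If $K$ additions were made, let $\gamma$ be the smallest of their gains. Otherwise let $\gamma=2\lambda$.
3. Find $D\subseteq U$ minimizing $\beta H(U,D)-\frac\gamma4|D|$, and return $U\setminus D$.

**Algorithm 1.** Start from $U=\emptyset$. Replace $U$ by $\Psi(U)$ as long as $|\Psi(U)|\le K$ and $G(\Psi(U))\le G(U)-\lambda/4$. Return the final set $\hat S$ and the least squares fit $\hat\theta$ of the original outcomes on $\hat S$.

A submodular function on $m$ elements can be minimized with $\mathrm{poly}(m)$ evaluations and arithmetic operations (Schrijver, 2000). Since $G\ge0$, the number of sweeps is at most

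$$1+\frac4\lambda\sum_jn_j\Big(1+\log\Big(1+\frac{\|y_j\|^2}{n_j\tau}\Big)\Big).$$

The algorithm therefore always runs in polynomial time, counting arithmetic operations and logarithms at unit cost.

### 4.1 Theoretical Analysis

**Theorem 1.** There are constants $\beta,C_1,\dots,C_5$, depending only on $\kappa$, with the following property. Let Assumptions 1 and 2 hold, let $K\ge C_3k$ be an integer, and suppose that one of these regimes applies:

- **(a)** Assumption 3 holds and $n\ge C_4K$. Put $\Lambda=1$.
- **(b)** $n\ge C_4(K\log p+\log(q/\delta))$. Put $\Lambda=1$.
- **(c)** $n\ge C_4(K+\log(q/\delta))$ and $\max_j\|\theta^*_{:j}\|\le R$. Put $\Lambda=\log(e+R^2/\nu^2)$.

Choose $\tau=C_1\nu^2$ and $\lambda=C_2\Lambda L$, and assume that

$$J(\theta^*)\ge C_5\Lambda L.\tag{6}$$

Then, with probability at least $1-\delta$, the following statements hold.

1. Among sets of size at most $K$, the set $S$ is the unique minimizer of (4) and the unique fixed point of $\Psi$.
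2. Algorithm 1 returns $\hat S=S$ and $\hat\theta=\hat\theta^{\mathcal O}$.
3. If also $n\ge C_4\log(q/\delta)$, then $|\hat\theta_{ij}-\theta^*_{ij}|\le C\sigma\sqrt{\log(kq/\delta)/n_j}$ for all $i,j$.

The sparsity $k$ need not be known, since one can take the largest $K$ that the regime permits.

**Remark 1 (Arbitrary rows).** We always have $J(\theta^*)\ge n\min\{\theta_{\min}^2/\nu^2,1/k\}$. For $p>q$ and $\delta=1/p$, regime (b) therefore gives exact recovery when

$$n\ge Ck\log p,\qquad\theta_{\min}^2\ge C\sigma^2\,\frac{\log p+\sqrt{q\log p}}{n}.$$

Up to constants, these conditions are implied by (1). The failure probability is $1/p$ even for bounded $k$, whereas the earlier bound is $c_1e^{-c_2\min\{k,\log p\}}$.

**Remark 2 (Shared rows).** Let Assumption 3 hold. If every row in $S$ has at least $m$ entries of magnitude at least $\nu/\sqrt k$, then $J(\theta^*)\ge mn/k$, so $n\ge Ck(1+L/m)$ suffices. The positions of these entries are unknown and may vary with the row.

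If all entries of the rows in $S$ have magnitude at least $\sigma$, then $J(\theta^*)\ge nq\min\{\sigma^2/\nu^2,1/k\}$, so $n\ge Ck(1+L/q)$ suffices. The total sample size is then of order $kq+kL$.

*Proof of Theorem 1.* The proof has the following steps.

0. Bound the tails of the extreme eigenvalues for one cohort and one set.
1. Bound an exponential moment of each relevant statistic in one cohort.
2. Pool the cohorts, and then take a union bound over sets.
3. Show that each sweep lowers $G$ unless it starts and ends at $S$.

For $D\subseteq U$ with $|U|\le2K$, write

$$A=S\setminus U,\quad B=U\setminus S,\quad V=U\cup S,\quad d=|A|+|B|,\quad r=d+|D|.$$

The signal missing from $U$ is measured by

$$\mathcal I_j(A)=n_j\min\{1,\|\theta^*_{Aj}\|^2/\tau\},\qquad\mathcal I(A)=\sum_j\mathcal I_j(A).$$

**Step 0:** Define

$$\xi_j=\max\{2,\ \lambda_{\max}(\Gamma_{jV}),\ 1/\lambda_{\min}(\Gamma_{jV})\},\qquad\Xi_j=\max\{\xi_j,\ \|\epsilon_j\|^2/(n_j\sigma^2)\}.$$

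Let $\mathcal E_j$ be the event $\{\lambda_{\min}(\Gamma_{jV})>0\}$ in regime (a), and the event $\{\lambda_{\min}(\Gamma_{jV})\ge1/(4\kappa^2)\}$ otherwise. The next lemma is proved in Supplement A.

**Lemma 2.** There is $M=M(\kappa)\ge2$ such that, if $n_j\ge CK$,

$$\mathbb E\big[\Xi_j^{n_j/32}\,\mathbf 1_{\mathcal E_j}\mathbf 1\{\Xi_j>u\}\big]\le u^{-n_j/64}\qquad\text{for all }u\ge M.$$

In regime (a), $\mathbb P(\mathcal E_j)=1$.

**Step 1:** Set $c_0=1/(64M^4)$, $C_0=9M^3$ and $\beta=2M+1$. For $\iota\in\{0,1\}$, consider

$$\begin{aligned}
W_j^{(1)}&=c_0\mathcal I_j(A)-\sum_{i\in A}\big[F_j(U)-F_j(U\cup\{i\})\big]&&(\text{with }D=\emptyset),\\
W_j^{(2)}&=h_j(U,B)-C_0\mathcal I_j(A)&&(\text{with }D=B),\\
W_j^{(3)}&=\iota\big[F_j(U\setminus D)-F_j(U)\big]-\beta h_j(U,D)-C_0\mathcal I_j(A).
\end{aligned}$$

The following is the main estimate. It is proved in Supplement B.

**Lemma 3.** Let $C_1$ and $C_4$ be large enough, and put $t_0=1/288$. Fix $(U,D)$ with $r\ge1$, and let $W_j$ be any of the statistics above. Then

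$$\mathbb E\exp\big(t_0W_j\mathbf 1_{\mathcal E_j}\big)\le\exp(Cr\sigma^4/\tau^2).$$

Moreover, $W_j\le2n_j\phi(\ell_j)$ always holds.

The right side contains the fourth power of $\sigma$ and no dependence on $\theta^*$. The first fact produces the rate $\sqrt{qL}$, and the second allows arbitrarily large coefficients.

**Step 2:** We show that for $\eta=C\Lambda L$, with probability at least $1-\delta/2$, the following hold for all $D\subseteq U$ with $|U|\le2K$:

$$\sum_{i\in A}\big[F(U)-F(U\cup\{i\})\big]\ge c_0\mathcal I(A)-\eta d,\tag{7}$$

$$H(U,B)\le C_0\mathcal I(A)+\eta d,\tag{8}$$

$$\max\{0,\ F(U\setminus D)-F(U)\}\le\beta H(U,D)+C_0\mathcal I(A)+\eta(d+|D|).\tag{9}$$

Since $r\le2d$ for $W^{(1)}$ and $W^{(2)}$, it suffices to prove $\sum_jW_j\le Cr\Lambda L$ for every statistic. For $r=0$ all the statistics vanish.

Let $r\ge1$. Our choice of $\tau$, with $C_1\ge1$, gives $q\sigma^4/\tau^2\le L$. By Lemma 3, independence and Markov's inequality,

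$$\sum_jW_j\mathbf 1_{\mathcal E_j}\le CrL\tag{10}$$

except with probability $e^{-6rL}$.

In regime (c), inequality (3) gives $\mathbb E\exp(\frac c2\sum_jn_j\mathbf 1_{\mathcal E_j^c})\le\exp(qe^{-cn/2})\le e$. In that regime we therefore also have

$$\sum_jn_j\mathbf 1_{\mathcal E_j^c}\le CrL\tag{11}$$

except with probability $e^{-6rL}$.

A pair $(U,D)$ is determined by $A\cup B$ and $D$, so at most $(r+1)p^r\le(2p)^r$ pairs have a given $r$. Each pair contributes at most five events. The total failure probability is at most $5\sum_{r\ge1}(2p)^re^{-6rL}\le\delta/4$.

It remains to bound $\sum_jW_j\mathbf 1_{\mathcal E_j^c}$.

- In regime (a), it vanishes almost surely.
- In regime (b), it vanishes for all $V$ except with probability $qp^{3K}e^{-cn}\le\delta/4$, by (3).
- In regime (c), Assumption 2 gives $\mathbb E\exp(\|y_j\|^2/(\kappa R+\sigma)^2)\le2^{n_j}$. Hence $\|y_j\|^2\le2n_j(\kappa R+\sigma)^2$ for all $j$, except with probability $qe^{-n}\le\delta/4$. On this event $\phi(\ell_j)\le C\Lambda$, so Lemma 3 and (11) bound the sum by $Cr\Lambda L$.

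This proves (7)–(9).

**Step 3:** We work on the event of Step 2. Since $|A|\le k$, condition (6) with $C_5\ge4C_1C_2/c_0$ yields

$$\mathcal I(A)\ge\sum_{i\in A}\sum_jn_j\min\Big\{\frac{(\theta^*_{ij})^2}{\tau},\frac1k\Big\}\ge\frac{|A|J(\theta^*)}{C_1}\ge\frac{4\lambda|A|}{c_0}.\tag{12}$$

Consider a sweep from $U_0$ that makes $m$ additions, reaches $U$ and deletes $D$. The set $B$ is a candidate for deletion, so $\beta H(U,D)\le\beta H(U,B)+\frac\gamma4(|D|-|B|)$. Together with (8) and (9), this gives

$$\max\{0,\ F(U\setminus D)-F(U)\}\le\frac\gamma4(|D|-|B|)+\mathrm{Err},\tag{13}$$

where $\mathrm{Err}=(\beta+1)(C_0\mathcal I(A)+\eta d)+\eta|D|$. We take $C_2$ and $C_3$ large, so that $\lambda/\eta$ and $K/k$ are large constants. In particular, $K\ge15k$.

*Case $m<K$.* Here $\gamma=2\lambda$ and no gain at $U$ exceeds $2\lambda$. By (7), $c_0\mathcal I(A)\le2\lambda|A|+\eta d$. Combining this with (12) gives

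$$\mathcal I(A)\le2\eta d/c_0,\qquad|A|\le\eta d/(2\lambda)\le d/4.$$

Thus $|B|\ge3d/4$ and $\mathrm{Err}\le\lambda(d+|D|)/8$. By (13),

$$G(U\setminus D)-G(U)\le\frac\lambda2(|D|-|B|)+\frac\lambda8(d+|D|)-\lambda|D|\le-\frac\lambda4(d+|D|).$$

Each addition lowered $G$ by more than $\lambda$, so

$$G(\Psi(U_0))\le G(U_0)-\frac\lambda4(m+d+|D|).$$

If $m+d+|D|=0$, then $U_0=\Psi(U_0)=S$.

The right side of (13) is nonnegative and $d\le4|B|/3$, so $|D|\ge8|B|/15$. Hence $|U\setminus D|\le k+7|B|/15\le K$.

*Case $m=K$.* Here $\gamma>2\lambda$. Apply (7) at the set where the smallest gain occurred. Later additions only shrink the missing set, and $\mathcal I$ is monotone, so $c_0\mathcal I(A)\le k\gamma+3K\eta$. It follows that $\mathrm{Err}\le C(k\gamma+K\eta)\le\gamma K/8$.

Nonnegativity in (13) gives $|B|-|D|\le K/2$, so $|U\setminus D|\le k+K/2\le K$. Since $|D|-|B|\le k$,

$$G(\Psi(U_0))-G(U_0)\le-K\gamma+\frac{k\gamma}4+\frac{K\gamma}8+K\lambda\le-\frac{K\gamma}4.$$

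In both cases $|\Psi(U_0)|\le K$, and either $G$ falls by at least $\lambda/4$ or $U_0=\Psi(U_0)=S$. Every set other than $S$ is therefore strictly improved, which makes $S$ the unique minimizer. As $S$ cannot be improved, $\Psi(S)=S$. Algorithm 1 terminates, and it can stop only at $S$. The entrywise bound is Lemma 1 applied to the coordinate vectors indexed by $S$. ∎

### 4.2 Lower Bounds

Let $\Theta(\alpha)$ be the set of matrices with exactly $k$ nonzero rows and $J(\theta)\ge\alpha L$. In regimes (a) and (b), Theorem 1 succeeds uniformly over $\Theta(C_5)$. The following converse is proved in Supplement C.

**Theorem 2.** Let the covariates be $N(0,I_p)$ and the noise $N(0,\sigma^2)$. Let $n_j=n$ for all $j$, $p\ge2k$ and $1/p\le\delta\le1/2$. The following hold for every selector $\hat S$, whatever its running time.

1. If $0<\alpha\le1/16$ and $\Theta(\alpha)\ne\emptyset$, then $\inf_{\Theta(\alpha)}\mathbb P(\hat S=S)\le(p/2)^{-1/4}$.
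2. If $n<k$ and $\Theta(\alpha)\ne\emptyset$, then $\inf_{\Theta(\alpha)}\mathbb P(\hat S=S)\le1/2$, however large $\alpha$ and $q$ are.
3. If every row in $S$ equals $t>0$ in the first $m$ cohorts and zero in the others, then

$$\min_{|S|=k}\mathbb P(\hat S=S)\le\frac{\frac{mn}2\log(1+kt^2/\sigma^2)+\log2}{\log\binom pk}.$$

Parts 1 and 2 show that both requirements of regime (a) are sharp up to constants. Part 3 shows why a truncation appears in (2). For $t^2\ge\nu^2/k$, our condition reads $mn\gtrsim k\log p$. When $p\ge k^2$, this is necessary up to the factor $\log(1+kt^2/\sigma^2)$.

**Remark 3 (The earlier program).** Take the model of Theorem 2 with $k=1$, $S=\{1\}$ and $n\ge10$. Greenewald et al. (2021) use a row penalty $\rho$ with some slope $\lambda'$ at zero, where $\rho(t)+\mu t^2/2$ is convex and $\mu<1/2$. Suppose that $\hat\theta^{\mathcal O}$ is an interior stationary point of their program, as it is in their proof.

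Stationarity in row 1 gives $\rho'(\|\hat\theta^{\mathcal O}_{1:}\|)=0$. Since $\rho'(t)\ge\lambda'-\mu t$, we get $\|\hat\theta^{\mathcal O}_{1:}\|\ge2\lambda'$. Stationarity in row 2 gives $\lambda'\ge\|g\|$, where $g$ is that row of the loss gradient. Now

$$\mathbb E\|g\|^2=\frac{\sigma^2q(n-1)}{n^2},\qquad\mathbb E\|\hat\theta^{\mathcal O}_{1:}-\theta^*_{1:}\|^2=\frac{\sigma^2q}{n-2},$$

and both squared norms have variance $O(\sigma^4q/n^2)$. As $2\sqrt{0.9}-\sqrt{1.25}>1/2$, Chebyshev's inequality shows that stationarity has probability $O(1/q)$ whenever $\theta_{\min}^2\le\sigma^2q/(4n)$. For $q\gg\log p$, Theorem 1 works well below this level.

### 4.3 Implication for Effect Estimation

**Corollary 1 (Effect estimation error).** Assume the conditions of Theorem 1 and $n\ge C_4\log(q/\delta)$. Fix $x\in\mathbb R^p$, either a covariate value or a specified population mean. With probability at least $1-2\delta$, for all pairs $j,j'$,

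$$\big|x^\top(\hat\theta_{:j}-\hat\theta_{:j'})-x^\top(\theta^*_{:j}-\theta^*_{:j'})\big|\le C\sigma\|x_S\|\sqrt{\frac{\log(q/\delta)}n}.$$

*Proof.* Combine $\hat\theta=\hat\theta^{\mathcal O}$ with Lemma 1. ∎

The bound stated by Greenewald et al. (2021) for $q$ treatments is of order $\|x_S\|_1\sqrt{q\log p/n}$.

## 5 Conclusion

Many small treatment cohorts can jointly identify an adjustment set in polynomial time, even when none of them could do so alone. No incoherence is needed, and for anti-concentrated covariates a constant multiple of $k$ samples per cohort is enough.

The results are theoretical. The constants are large, and the tuning uses upper bounds on $\kappa$ and $\sigma$. We do not know whether the factor $\Lambda$ is needed for discrete covariates in regime (c), or whether an efficient method can close the logarithmic gap left by Theorem 2(3).

# Supplementary Materials

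Sections A and B concern a single cohort. There we drop the index $j$ and write $n$ for $n_j$.

## A Proof of Lemma 2

We may assume $|V|\le n/8$. Write $\lambda_{\max}$ and $\lambda_{\min}$ for the extreme eigenvalues of $\Gamma_V$.

The unit sphere of $\mathbb R^V$ has a $1/2$-net of size at most $5^n$, and $\|X_V\|\le2\max_v\|X_Vv\|$ over that net. For each unit $v$ we have $\mathbb E\exp(\|X_Vv\|^2/\kappa^2)\le2^n$. Hence $\mathbb E\exp(n\lambda_{\max}/(4\kappa^2))\le10^n$. Using $t\le e^t$, and arguing in the same way for the noise,

$$\mathbb E\lambda_{\max}^n\le(40\kappa^2)^n,\qquad\mathbb E\big(\|\epsilon\|^2/(n\sigma^2)\big)^n\le2^n.$$

In regimes (b) and (c), $1/\lambda_{\min}\le4\kappa^2$ on $\mathcal E$.

In regime (a), let $0<t\le1$, and take a $t^2$-net of size at most $(3/t^2)^{n/8}$. If $\lambda_{\min}\le t^2$ and $\lambda_{\max}\le t^{-2}$, then some net point satisfies $\|X_Vv\|\le2t\sqrt n$. At least half the coordinates of $X_Vv$ then have magnitude at most $3t$. By Assumption 3,

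$$\mathbb P(\lambda_{\min}\le t^2)\le(40\kappa^2t^2)^n+(3/t^2)^{n/8}\,2^n(3\kappa t)^{n/2}\le(Ct^2)^{n/8}.$$

Thus $\lambda_{\min}>0$ almost surely. Integrating the tail gives $\mathbb E\lambda_{\min}^{-n/16}\le2C^{n/16}$.

In all regimes, therefore, $\mathbb E[\Xi^{n/16}\mathbf 1_{\mathcal E}]\le M_0^{n/16}$ for some $M_0=M_0(\kappa)\ge2$. Set $M=M_0^4$. For $u\ge M$, the expectation in the lemma is at most $u^{-n/32}M^{n/64}\le u^{-n/64}$. ∎

## B Proof of Lemma 3

Divide $y,\theta^*,\epsilon$ and $\sigma$ by $\sqrt\tau$, and call the results $y,\theta,\epsilon$ and $\sigma$. Then $\sigma^2\le1/C_1\le1$, and the target bound is $\exp(Cr\sigma^4)$. We assume $n\ge256M^5K$. In particular $n-|V|\ge n/2$, $r\le5K\le n/2$ and $\beta|D|\le n$. Put

$$a=\|\theta_A\|^2,\quad b=\|\theta_{A\cup D}\|^2,\quad\bar a=\min\{1,a\},\quad\bar b=\min\{1,b\},\quad w=\|\epsilon\|^2/n.$$

For $W^{(1)}$ and $W^{(2)}$ we have $b=a$. We also write

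$$s=s(U),\qquad\zeta=\min\{\|z_D\|^2,\ell\},\qquad h^\circ=n[\phi(s+\zeta)-\phi(s)]\ge0,$$

$$g=n\sum_{i\in A}\big[\phi(s)-\phi(s(U\cup\{i\}))\big],\qquad\Delta=n\big[\phi(s(U\setminus D))-\phi(s)\big].$$

With $h=h(U,D)$, we have $h^\circ-|D|\le h\le h^\circ$ and

$$W^{(1)}=c_0n\bar a-g,\qquad W^{(2)}=h-C_0n\bar a,\qquad W^{(3)}=\iota\Delta-\beta h-C_0n\bar a.$$

The function $\phi$ is increasing and concave, with $\phi'(t)=1/\max\{1,t\}$. For $t,t'\ge0$ and $u\ge1$ it satisfies

$$\phi(ut)\le\phi(t)+\log u,\qquad\phi(t+t')-\phi(t)\le\phi\Big(\frac{t'}{\max\{1,t\}}\Big)\le\frac{t'}{\max\{1,t\}}.\tag{14}$$

We first prove the last claim of the lemma, which needs no rank condition. Since $s(U\cup\{i\})\le(1+2/n)s$, (14) gives $g\ge-2|A|$, so $W^{(1)}\le2n$. Since $\zeta\le\ell$ and $s(U\setminus D)\le\ell$, both $h^\circ$ and $\Delta$ are at most $n\phi(\ell)$. As $\phi(\ell)\ge1$, every statistic is at most $2n\phi(\ell)$.

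### B.1 Deterministic bounds

**Lemma 4.** Suppose that $\Gamma_V$ is invertible. For every vector $\epsilon$, each statistic $W$ has the following properties.

1. $W\le9n\log\Xi$.
2. If $\xi\le M$ and $w\le1$, then $W\le-c_0n\bar b+2M^2nw$.
3. Let $f=X_{A\cup D}\theta_{A\cup D}$. There are a constant $c_*$ with $|c_*|\le C_0$ and a symmetric matrix $Q$, not depending on $\epsilon$, with
$$\operatorname{tr}Q=0,\qquad\|Q\|\le C\xi^2,\qquad\|Q\|_F^2\le C\xi^4r,$$
such that $W$ equals $\widetilde W:=(f+\epsilon)^\top Q(f+\epsilon)+c_*n\bar a$ whenever $2\xi\|f+\epsilon\|^2\le n$.

*Proof.* Let $v=X_A\theta_A+\epsilon$. Then $(I-P_U)y=(I-P_U)v$ and $z=\theta_U+X_U^+v$. Put $\tilde X=(I-P_U)X_A$. The matrix $\tilde X^\top\tilde X/n$ is a Schur complement of $\Gamma_V$, so its eigenvalues lie in $[1/\xi,\xi]$. Consequently,

$$s\le4(\xi a+w),\qquad\|X_U^+v\|^2\le2\xi(\xi a+w),\qquad a\le2\xi(s+w),\qquad\omega_i\le\xi.\tag{15}$$

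Let $u_i$, $i\in A$, be the normalized columns of $\tilde X$, and let $N=\sum_iu_iu_i^\top$. The same eigenvalue bounds give

$$\operatorname{tr}N=|A|,\qquad\|N\|\le\xi^2,\qquad(X_A\theta_A)^\top N(X_A\theta_A)\ge\frac{\|\tilde X^\top\tilde X\theta_A\|^2}{n\xi}\ge\frac{na}{\xi^3}.\tag{16}$$

With $\Pi=P_U-P_{U\setminus D}$, Pythagoras' theorem yields

$$s-s(U\cup\{i\})=\frac{(u_i^\top v)^2-s}{n-|U|-1},\qquad s(U\setminus D)-s=\frac{\|\Pi y\|^2-|D|s}{n-|U\setminus D|}.\tag{17}$$

The first identity and concavity give

$$g\ge\frac{v^\top Nv}{\max\{1,s\}}-2|A|\min\{1,s\}.\tag{18}$$

Next, $\Pi y=(I-P_{U\setminus D})X_Dz_D$, so $\|\Pi y\|^2\le n\xi\|z_D\|^2$. The second identity and $s(U\setminus D)\le\ell$ then give $s(U\setminus D)\le s+2\xi\zeta$. By concavity and (14),

$$\iota\Delta\le2\xi h^\circ,\qquad\iota\Delta\le h^\circ+n\log(2\xi).\tag{19}$$

*Part 1.* Recall that $\Xi\ge2$ and $w\le\Xi$. We already know that $W^{(1)}\le2n$.

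For $W^{(2)}$, note that $z_B=(X_U^+v)_B$. By (15), $a+1\le4\Xi^2\max\{1,s\}$, and so

$$\|z_B\|^2\le2\Xi^2(a+1)\le8\Xi^4\max\{1,s\}.$$

Now (14) gives $W^{(2)}\le n\phi(8\Xi^4)\le9n\log\Xi$.

Finally, (19) gives $W^{(3)}\le n\log(2\xi)+\beta|D|\le4n\log\Xi$.

*Part 2.* Under the stated conditions, (15) implies

$$\max\{1,s\}\le8M\max\{1,a\},\qquad\min\{1,s\}\le4(M\bar a+w),\qquad\frac a{\max\{1,s\}}\le4M\bar a.\tag{20}$$

By (16), $v^\top Nv\ge na/(2M^3)-M^2nw$. Inserting this in (18),

$$g\ge\frac{n\bar a}{16M^4}-M^2nw-8K(M\bar a+w)\ge2c_0n\bar a-2M^2nw.$$

This proves the bound for $W^{(1)}$.

For $D=B$, inequalities (14), (15) and (20) give $h\le8M^3n\bar a+2Mnw$. This proves the bound for $W^{(2)}$.

For $W^{(3)}$ we claim that

$$n\bar b\le18Mh^\circ+5M^2n\bar a+4Mnw.\tag{21}$$

This is clear if $a\ge1$. If $a<1$, then $s\le8M$, and concavity gives

$$h^\circ\ge\frac{n\zeta}{\max\{1,s+\zeta\}}\ge\frac{n\min\{1,\|z_D\|^2\}}{9M}.$$

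Also, $b\le a+2\|z_D\|^2+2\|X_U^+v\|^2\le2\|z_D\|^2+5M^2a+4Mw$. These two bounds imply (21).

By (15) and (20),

$$\beta\sum_{i\in D}\min\{1,s\omega_i\}\le24KM^3(\bar a+w)\le n(\bar a+w).$$

Using (19), $\beta=2M+1$ and then (21), we obtain

$$W^{(3)}\le-h^\circ+n(\bar a+w)-C_0n\bar a\le-\frac{n\bar b}{18M}+(M+1-C_0)n\bar a+2nw.$$

This proves the bound for $W^{(3)}$.

*Part 3.* The vector $y-(f+\epsilon)$ lies in the span of $X_{U\setminus D}$. So $z_D$ and all the residual variances involved can be computed from $f+\epsilon$ in place of $y$.

If $2\xi\|f+\epsilon\|^2\le n$, these variances are at most $1/\xi\le1/2$. Moreover $\|z_D\|^2\le1/2$ and $s\omega_i\le1$. Every argument of $\phi$ therefore lies in $[0,1]$, and neither truncation in (5) is active.

Put $\bar P=(I-P_U)/(n-|U|)$, which has trace one. By (5) and (17), each of $g,\Delta,h$ is then a quadratic form in $f+\epsilon$ with matrix $Z-(\operatorname{tr}Z)\bar P$. The respective matrices $Z$ are

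$$\frac{nN}{n-|U|-1},\qquad\frac{n\Pi}{n-|U\setminus D|},\qquad n(X_U^+)_{D:}^\top(X_U^+)_{D:},$$

where the last has trace $\sum_{i\in D}\omega_i$. Each $Z$ is positive semidefinite, with rank at most $r$ and norm at most $2\xi^2$. Since $r\le n-|U|$, the matrix $Z-(\operatorname{tr}Z)\bar P$ has trace zero, norm at most $2\xi^2$ and squared Frobenius norm at most $8\xi^4r$. The matrix $Q$ is a linear combination of these with coefficients bounded by $\beta$. ∎

### B.2 The exponential moment

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in its moment generating function form. If $Q$ is symmetric with trace zero and $\sigma^2\|Q\|\le c$, then $\mathbb E\exp(\epsilon^\top Q\epsilon)\le\exp(C\sigma^4\|Q\|_F^2)$. The form is centered because the noise entries in a cohort have equal variances. By Cauchy–Schwarz and subgaussianity of linear forms, after decreasing $c$,

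$$\mathbb E_\epsilon\,e^{(f+\epsilon)^\top Q(f+\epsilon)}\le\exp\big(f^\top Qf+C\sigma^2\|Qf\|^2+C\sigma^4\|Q\|_F^2\big).\tag{22}$$

By Lemma 4(1), $e^{t_0W}\le\Xi^{n/32}$ on $\mathcal E$. Lemma 2 therefore gives

$$\mathbb E\big[e^{t_0W}\mathbf 1_{\mathcal E}\mathbf 1\{\Xi>u\}\big]\le u^{-n/64}\qquad(u\ge M).\tag{23}$$

We choose a small constant $b_0\le1/8$. We then take $C_1$ large, so that $\sigma^2$ is small compared with $b_0$. Finally we take $C_4$ large, so that $n$ is large. All three choices depend only on $\kappa$.

*Strong signal: $b>b_0$.* On $\mathcal E\cap\{\Xi\le M\}$ we have $w\le M\sigma^2\le1$. Lemma 4(2) gives $W\le-c_0b_0n+2M^3\sigma^2n\le-c_0b_0n/2$ there. By (3) and (23),

$$\mathbb Ee^{t_0W\mathbf 1_{\mathcal E}}\le e^{-t_0c_0b_0n/2}+M^{-n/64}+e^{-cn}\le1.$$

*Weak signal: $b\le b_0$.* Put $\varrho=b+\sigma^2\le2b_0$ and $u_0=\varrho^{-1/10}$. For small $b_0$ we have $u_0\ge M$. By (23), the event $\mathcal E\cap\{\Xi>u_0\}$ contributes at most

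$$\varrho^{n/640}\le\varrho^2\le b+2\sigma^4.\tag{24}$$

On $\{\Xi\le u_0\}$, the bound $\|f\|^2\le n\xi b$ gives $2\xi\|f+\epsilon\|^2/n\le4u_0^2\varrho\le1$. Hence $W=\widetilde W$ on this event, and its contribution is at most

$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1\{\xi\le u_0\}\,\mathbb E_\epsilon e^{t_0\widetilde W}\big].$$

For $\xi\le u_0$ we have $\sigma^2\|Q\|\le C\varrho^{4/5}$, so (22) applies to $t_0Q$. Writing $\widetilde W_0$ for the value of $\widetilde W$ at $\epsilon=0$,

$$\mathbb E_\epsilon e^{t_0\widetilde W}\le\exp\big(t_0\widetilde W_0+C\sigma^2\xi^5nb+C\sigma^4\xi^4r\big).\tag{25}$$

We split according to the size of $\xi$.

If $\xi\le M$, then parts 2 and 3 of Lemma 4, applied with $\epsilon=0$, give $\widetilde W_0\le-c_0nb$. For small $\sigma$, the bound (25) is then at most $\exp(-x_0+Cr\sigma^4)$, where $x_0=t_0c_0nb/2$.

If $M<\xi\le u_0$, we use $\widetilde W_0\le C\xi^3nb$ and $r\le n$. The bound (25) is then at most $e^x\le1+xe^x$, where

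$$x=C\xi^5n(b+\sigma^4)\le Cn\sqrt\varrho.$$

Since $\xi^5\le\Xi^{n/32}$, Lemma 2 gives, for small $b_0$ and large $n$,

$$\mathbb E\big[xe^x\mathbf 1_{\mathcal E}\mathbf 1\{M<\xi\le u_0\}\big]\le Cn(b+\sigma^4)\,e^{Cn\sqrt{2b_0}}M^{-n/64}\le b+\sigma^4.\tag{26}$$

Let $\pi=\mathbb P(\mathcal E^c\cup\{\xi>M\})$. By (3) and Lemma 2, $\pi\le1/2$. Collecting (24)–(26),

$$\mathbb Ee^{t_0W\mathbf 1_{\mathcal E}}\le e^{Cr\sigma^4}\big[(1-\pi)e^{-x_0}+\pi\big]+2b+3\sigma^4.$$

For large $n$ we have $\min\{1,x_0\}\ge8b$. The bracket is therefore at most $1-\min\{1,x_0\}/4\le1-2b$. Since $r\ge1$, the expectation is at most $e^{Cr\sigma^4}+3\sigma^4\le e^{(C+3)r\sigma^4}$. ∎

## C Proof of Theorem 2

We always have $J(\theta)\le nq/k$, so $\Theta(\alpha)\ne\emptyset$ implies $\alpha L\le nq/k$.

*Part 1.* Set $t^2=\alpha L\nu^2/(nq)\le\nu^2/k$ and $p'=p-k+1$. Let every entry of rows $1,\dots,k-1$ equal $\nu$. Choose one further row $i\in\{k,\dots,p\}$ and fill it with independent uniform signs times $t$. Every such matrix lies in $\Theta(\alpha)$.

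Subtract the known contribution of the first $k-1$ rows from the outcomes. Let $\mathbb P_i$ be the resulting law, averaged over the signs. Let $\mathbb P_0$ be the law under which the outcomes are i.i.d. $N(0,\sigma^2+t^2)$ and independent of the covariates.

Consider two standard bivariate normal laws with correlations $\varrho$ and $\varrho'$. By Mehler's formula, their likelihood ratios against the independent law have inner product $(1-\varrho\varrho')^{-1}$. Here $\varrho\varrho'=\pm u/(1+u)$ with $u=t^2/\sigma^2$, so

$$\chi:=\mathbb E_0\Big(\frac{d\mathbb P_i}{d\mathbb P_0}\Big)^2=\Big[\frac12(1+u)^n+\frac12\Big(\frac{1+u}{1+2u}\Big)^n\Big]^q.$$

The bracket is at most $e^{nu}$. Since $(1+u)/(1+2u)\le e^{-u+2u^2}$, it is also at most $e^{2nu^2}\cosh(nu)\le e^{3n^2u^2}$.

Now $qnu=\alpha(L+\sqrt{qL})$. We use the first bound for $q\le L$ and the second for $q>L$. Because $L\le2\log p\le4\log p'$,

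$$\log\chi\le\max\{2\alpha,12\alpha^2\}L\le L/8\le\tfrac12\log p'.$$

Let $S_i=\{1,\dots,k-1,i\}$. Two applications of Cauchy–Schwarz give

$$\frac1{p'}\sum_i\mathbb P_i(\hat S=S_i)\le\frac1{p'}\sum_i\sqrt{\chi\,\mathbb P_0(\hat S=S_i)}\le\sqrt{\chi/p'}\le(p/2)^{-1/4}.$$

*Part 2.* Draw the entries of rows $1,\dots,k-1$ independently from $N(0,t^2)$. Let the remaining nonzero row have all entries equal to $\nu$, and let it be row $k$ or row $k+1$ with equal probability. As $t\to\infty$, this matrix has $J=nq/k$, and hence lies in $\Theta(\alpha)$, with probability tending to one.

Given the designs, the two hypotheses make $y_j$ Gaussian with means that do not depend on $t$. Their common covariance is $t^2X_{j,[k-1]}X_{j,[k-1]}^\top+\sigma^2I$. Since $n\le k-1$, its least eigenvalue tends to infinity almost surely. The conditional total variation distance therefore tends to zero, and so does the unconditional one by dominated convergence. The average success probability of any selector is at most $1/2+o(1)$, and letting $t\to\infty$ proves the claim.

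*Part 3.* Draw $S$ uniformly among sets of size $k$. Only the $mn$ outcomes of the first $m$ cohorts depend on $S$. Each has variance $\sigma^2+kt^2$, and given $S$ and the designs they are independent Gaussians of variance $\sigma^2$. The designs are independent of $S$, and Gaussians maximize entropy at a given variance. The mutual information between $S$ and the data is therefore at most $\frac{mn}2\log(1+kt^2/\sigma^2)$. Fano's inequality completes the proof. ∎
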